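\documentclass[10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}

\title[A Short Proof of the Local Bound on Linear Regions]{A Short Proof of the Local Bound on the Number of Linear Regions for Neural Networks with ReLU Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network with ReLU activations divides its input space into linear regions, and the number of regions near a data point measures how complex the network is there. Zhu, Lin and Tang gave an algorithm that flags $C$ neurons, and proved that at most $2^C$ open linear regions meet a given ball. Their proof checks three conditions against the branches of the algorithm, in seven cases. In this paper, we give a shorter proof for the same algorithm and the same $C$. We observe that all the branches compute one quantity, the increase of the activation function from the midpoint of an interval to its right endpoint. The three conditions then follow from one convexity inequality and one identity. The proof is self-contained and allows arbitrary widths, weights, centers and radii.
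\end{abstract}

\maketitle

\section{Introduction}

The function computed by a ReLU network is piecewise affine, and the number of its linear regions is a standard measure of its expressivity (\cite{montufar}). Counting the regions exactly is computationally hard (\cite{stargalla}), so one looks for upper bounds. For questions about adversarial examples or backdoor triggers, the regions that matter are those close to one input. This led Zhu, Lin and Tang (\cite{zlt}) to bound the number of regions that meet a ball.

{\bf The local bound.} Their algorithm makes one pass through the network and flags each neuron whose sign it cannot certify on the ball. Their main result is that each step of this pass is correct (\cite[Proposition 1]{zlt}), so that $C$ flagged neurons allow at most $2^C$ open linear regions (\cite[Remark 2]{zlt}). These two statements are Proposition \ref{prop:step} and Theorem \ref{thm:count} below.

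{\bf The original proof.} The argument in \cite{zlt} is elementary, and it is the only proof for this algorithm that we know of. A lemma first bounds the change in a pre-activation. Three conditions, on linearity, sign and size, are then verified separately, in two, two and three cases.

{\bf Contributions.} The algorithm and the bound are due to Zhu, Lin and Tang. This paper simplifies the proof in two ways.
\begin{itemize}
\item We put the output of the algorithm in closed form. The size condition then follows in one line from convexity and monotonicity, whatever the sign of the neuron.
\item We write the change in a pre-activation as a linear term plus a bounded error. Linearity is read off from this identity, without a second examination of the previous layer and without tracking intercepts.
\end{itemize}

\section{Related work}

Counting sign patterns bounds the number of regions of a network with $n$ neurons by $2^n$ (\cite{montufar}). Serra, Tjandraatmadja and Ramalingam (\cite{str}) obtained sharper bounds from hyperplane arrangements. Serra and Ramalingam (\cite{sr}) improved these on a bounded domain, using the fact that neurons of constant sign do not subdivide it. The last step of our proof, as in \cite{zlt}, is this standard count.

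Several of the ideas we use come from network verification. Wang and colleagues (\cite{wang}) and Li and colleagues (\cite{li}) carry linear expressions through neurons of constant sign and use intervals for the others. Weng and colleagues (\cite{weng}) bound linear expressions on a ball by the dual norm. Interval bound propagation (\cite{gowal}) evaluates a monotone activation at both endpoints of an interval. These algorithms compute different bounds from that of \cite{zlt}.

The closest precedent for our inequality \eqref{eq:convex} is the formula of Avant and Morgansen (\cite[Theorem 1]{avant}) for the local Lipschitz constant of a scalar ReLU, which implies it. They prove the formula from a table of four sign combinations, by differentiation. We need only midpoint convexity. Our use of the Cauchy--Schwarz inequality is the same as in \cite[Lemma 1]{zlt}. None of these results is assumed below.

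\section{An Overview of Our Approach}

Let $\sigma(t)=\max(t,0)$, and consider a neuron whose pre-activation at the center of the ball is $a$. When the pre-activation changes by $t$, the output changes by
\[
\varphi(t)=\sigma(a+t)-\sigma(a).
\]
The previous layer supplies a bound $|t|\le\rho$. A convex nondecreasing function rises to the right of a point at least as much as it falls to the left, so the largest change in the output is $\varphi(\rho)$. This is the number that the algorithm returns in every branch. If moreover $\rho<|a|$, the pre-activation cannot reach the corner of $\sigma$. The neuron then keeps its sign, and $\varphi$ acts as multiplication by a constant.

\section{Algorithm and proof of the local bound}

Consider a network with layers $1,\dots,s+1$ of arbitrary widths. For an input $z\in\R^m$, its neurons take the values
\[
X^1_j(z)=z_j,\qquad
A^{k+1}_j(z)=\sum_i M^k_{i,j}X^k_i(z)+b^k_j,\qquad
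X^{k+1}_j(z)=\sigma\bigl(A^{k+1}_j(z)\bigr).
\]
As in \cite{zlt}, an \emph{open linear region} is a nonempty set of inputs obtained by prescribing a strict sign for every pre-activation $A^k_j$, $2\le k\le s+1$.

Fix a center $x\in\R^m$ and a radius $r>0$, and let $B_r(x)=\{x+h:\|h\|_2\le r\}$. Let $\bL^k_j$ be the vector of local linear coefficients of $X^k_j$, that is, its gradient at $x$. If the gradient does not exist, $\bL^k_j$ may be chosen arbitrarily and will not be used.

Each neuron carries flags $P^k_j,S^k_j\in\{0,1\}$ and a number $U^k_j\ge0$. They are updated by Algorithm \ref{alg:layer}, which is Algorithm 1 of \cite{zlt} with its nested tests listed as rows.

\begin{algorithm}[ht]
\caption{The update of Zhu, Lin and Tang for neuron $j$ of layer $k+1$.}\label{alg:layer}
Set $a=A^{k+1}_j(x)$ and
\[
\ell=\sum_{i:\,P^k_i=0}M^k_{i,j}\bL^k_i,\qquad
u=\sum_{i:\,P^k_i=1}|M^k_{i,j}|\,U^k_i,\qquad
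\rho=r\|\ell\|_2+u.
\]
Return the values in the row that applies.
\[
\begin{array}{clccc}
\text{row}&\text{test}&U^{k+1}_j&P^{k+1}_j&S^{k+1}_j\\
\midrule
1&a<0,\ \rho+a<0&0&0&0\\
2&a<0,\ \rho+a\ge0&\rho+a&1&1\\
3&a\ge0,\ \rho<a,\ u=0&\rho&0&0\\
4&a\ge0,\ \rho<a,\ u\ne0&\rho&1&0\\
5&a\ge0,\ \rho\ge a&\rho&1&1
\end{array}
\]
\end{algorithm}

The three conditions of \cite{zlt} are the following, each for all $j$ and all $\|h\|_2\le r$.
\begin{itemize}
\item $P(k)$: if $P^k_j=0$, then $X^k_j(x+h)-X^k_j(x)=\langle\bL^k_j,h\rangle$.
\item $S(k)$: if $S^k_j=0$, then $A^k_j(x+h)\,A^k_j(x)>0$.
\item $U(k)$: $|X^k_j(x+h)-X^k_j(x)|\le U^k_j$.
\end{itemize}

\begin{prop}\label{prop:step}
If the input of Algorithm \ref{alg:layer} satisfies $P(k)$ and $U(k)$, then its output satisfies $P(k+1)$, $S(k+1)$ and $U(k+1)$.
\end{prop}

\begin{proof}
Fix $j$. Put $\varphi(t)=\sigma(a+t)-\sigma(a)$, and let $\theta$ be $1$ if $a\ge0$ and $0$ otherwise. The three output columns of the table read
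\begin{equation}\label{eq:closed}
\begin{gathered}
U^{k+1}_j=\varphi(\rho),\qquad S^{k+1}_j=0\iff\rho<|a|,\\
P^{k+1}_j=0\iff\rho<|a|\ \text{ and }\ \theta u=0.
\end{gathered}
\end{equation}

Let $\|h\|_2\le r$ and $t=A^{k+1}_j(x+h)-a$, so that $X^{k+1}_j(x+h)-X^{k+1}_j(x)=\varphi(t)$. Applying $P(k)$ to the terms with $P^k_i=0$ and $U(k)$ to the others gives
\begin{equation}\label{eq:split}
t=\sum_iM^k_{i,j}\bigl(X^k_i(x+h)-X^k_i(x)\bigr)=\langle\ell,h\rangle+e,\qquad |e|\le u.
\end{equation}
Hence $|t|\le\rho$ by the Cauchy--Schwarz inequality.

The function $\varphi$ is nondecreasing, and $\varphi(\rho)+\varphi(-\rho)\ge2\varphi(0)=0$ by convexity. Therefore
\begin{equation}\label{eq:convex}
-\varphi(\rho)\le\varphi(-\rho)\le\varphi(t)\le\varphi(\rho),
\end{equation}
which is $U(k+1)$. If $\rho<|a|$, then $a+t$ has the same strict sign as $a$, which is $S(k+1)$, and so $\varphi(t)=\theta t$. If also $\theta u=0$, then \eqref{eq:split} gives $\varphi(t)=\langle\theta\ell,h\rangle$ for all $\|h\|_2\le r$. Thus the gradient $\bL^{k+1}_j$ is $\theta\ell$, and $P(k+1)$ holds.
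\end{proof}

\begin{thm}\label{thm:count}
Run Algorithm \ref{alg:layer} through the network, starting from $P^1_j=0$ and $U^1_j=r$. If $C$ neurons of layers $2,\dots,s+1$ receive $S^k_j=1$, then at most $2^C$ open linear regions meet $B_r(x)$.
\end{thm}

\begin{proof}
Conditions $P(1)$ and $U(1)$ hold because $X^1_j(x+h)-X^1_j(x)=h_j$. By Proposition \ref{prop:step} and induction, $S(k)$ holds for all $k\ge2$. A region that meets the ball therefore has the sign of $A^k_j(x)$ wherever $S^k_j=0$, and it is determined by its other $C$ signs.
\end{proof}

This completes the proof. The two remarks below compare it with \cite{zlt} in degenerate situations.

\begin{rem}
Ties need no separate treatment above. The argument in \cite{zlt} needs small repairs here. In our notation, it omits $a=0$ when verifying $U(k+1)$, it uses $|a+t|\le a+\rho$ in row 2, and it infers from $u=0$ that $P^k_i=0$ whenever $M^k_{i,j}\ne0$. The last two steps fail for the neuron $\sigma(z-1)$ with $x=0$ and $r=1$. It has $a=-1$ and $\rho=1$, so it passes $P=1$ together with $U=0$ to the next layer.
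\end{rem}

\begin{rem}
The informal overview in \cite[Section 3]{zlt} obtains the coefficient vectors by deleting the weights of inactive neurons. This gives the coordinate vectors $\tilde\bL^1_j$ and then $\tilde\bL^{k+1}_j=\theta\sum_iM^k_{i,j}\tilde\bL^k_i$, where the value of $\theta$ at $a=0$ may be fixed as either $0$ or $1$. If $x$ lies in an open linear region, these vectors are the gradients, by the chain rule.

For other $x$ they may differ from the gradients, but the run in Theorem \ref{thm:count}, and hence $C$, is the same. Indeed, we claim that $\tilde\bL^k_i=\bL^k_i$ when $P^k_i=0$, and $\tilde\bL^k_i=0$ when $U^k_i=0$. Both claims hold for $k=1$. If they hold for $k$, then $\theta u=0$ implies $\tilde\bL^{k+1}_j=\theta\ell$. This gives the first claim for $k+1$. It also gives the second, since $U^{k+1}_j=0$ forces $a<0$ or $\rho=0$, and hence $\theta u=0$ and $\theta\ell=0$.

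For arbitrary valid input at such a center, Proposition \ref{prop:step} would be false with $\tilde\bL$ in place of $\bL$. Take $x=0$, $r=1$ and $g=\sigma\bigl(\sigma(z)-\sigma(-z)-\sigma(z+2)+3\bigr)$. Then $g=1$ on the ball, so $P=1$, $U=0$ is valid input for $g$. The next neuron $\sigma(g)$ receives $P=0$ and is constant on the ball, yet has $\tilde\bL=\pm1$.
\end{rem}

\section{Example}

Experiments with the algorithm are reported in \cite{zlt}. We illustrate \eqref{eq:closed} on a small network that uses all five rows. Take $x=0\in\R^2$ and $r=1$, with neurons $y_1,\dots,y_4$ in layer 2 and one neuron in layer 3.
\[
\begin{array}{lccccccc}
\toprule
\text{neuron}&a&u&\rho&\varphi(\rho)&P&S&\text{row}\\
\midrule
y_1=\sigma(z_1-2)&-2&0&1&0&0&0&1\\
y_2=\sigma(z_2-1/2)&-1/2&0&1&1/2&1&1&2\\
y_3=\sigma(z_1+2)&2&0&1&1&0&0&3\\
y_4=\sigma(z_1)&0&0&1&1&1&1&5\\
\sigma(y_1+y_2+y_3+y_4+1)&3&3/2&5/2&5/2&1&0&4\\
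\bottomrule
\end{array}
\]
Here $C=2$. The lines $z_1=0$ and $z_2=1/2$ cut the unit disk into four pieces with different signs, so the bound is attained.

\section{Conclusion and Future Works}

We have proved the local bound of Zhu, Lin and Tang from the closed form \eqref{eq:closed}, the identity \eqref{eq:split} and the inequality \eqref{eq:convex}. The argument uses only that $\sigma$ is convex, nondecreasing and linear on each side of $0$. It therefore applies to the leaky ReLU, if \eqref{eq:closed} is taken as the update and $\theta$ as the right derivative at $a$. It also applies to $\ell_p$ balls, $1\le p\le\infty$, with the dual norm in $\rho$ and H\"older's inequality in place of Cauchy--Schwarz. A natural next question is whether tighter propagation methods, which keep linear information at neurons that change sign, have equally short correctness proofs.

\end{document}
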